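\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\fro}[1]{\left\Vert #1\right\Vert_{\mathrm F}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\erisk}{\widehat{\mathcal{R}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\NE}{N_{\mathrm{ERM}}}
\newcommand{\gin}{\mathrm{in}}
\newcommand{\grd}{\mathrm{rd}}
\newcommand{\gout}{\mathrm{out}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}
\title{Learning nonnegative matrix factorizations in arbitrary dimension}
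\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponent of the rank $k$ in the dimension-free sample complexity of nonnegative matrix factorization. We give a learner that reaches excess reconstruction error $\eps$ from $\tilde O(k^{3/2}/\eps^4)$ examples, and prove that for every $\eta>0$, every learner needs $k^{3/2-\eta}$ examples at an accuracy that is inverse polylogarithmic in $k$. The previous dimension-free upper bound was cubic in $k$, while principal component analysis and $k$-means have exponent $1$.

We also show that for empirical risk minimization with arbitrary tie-breaking the exponent is exactly $2$. Thus a best factorization of the sample can need polynomially more data than an optimal learner.
\end{abstract}

\section{Introduction}

In many unsupervised learning problems, the learner observes a sample from an unknown distribution on the unit ball of $\R^d$ and returns a {\em dictionary} $T\in\R^{d\times k}$. A new point $\vec x$ is then approximated by $T\vec y$, with the best admissible coefficient vector $\vec y$, and the learner pays $\nrm{\vec x-T\vec y}^2$. The dimension $d$ is often far larger than the sample. One therefore asks how many examples suffice to come within $\eps$ of the best dictionary, as a function of $k$ and $\eps$ alone.

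For the two classical problems of this kind, nearly linear dependence on $k$ suffices. When all coefficient vectors are admissible we have principal component analysis, where $O(k/\eps^2)$ examples are enough \citep{BBZ07}. When only the standard basis vectors are admissible we have $k$-means. Here the bound $O(k^2/\eps^2)$ of \citet{BDL08} was improved to $\tilde O(k/\eps^2)$ by \citet{FMN16}, which matches the lower bound of \citet{BLL98} up to logarithmic factors.

In {\em nonnegative matrix factorization} (NMF), the data, the dictionary and the coefficients are all nonnegative \citep{LS99}. The learner is then fitting a polyhedral cone with $k$ generators inside the nonnegative orthant. \citet{MP10} proved a uniform convergence bound for this problem that gives sample complexity
$$\tilde O(k^3/\eps^2)$$
in every dimension. Parameter counting gives the alternative bound $\tilde O(dk/\eps^2)$ \citep{GJBKS15,LTX16}. To our knowledge, no lower bound superlinear in $k$ was known, even for uniform convergence. This left the dimension-free exponent of $k$ anywhere between $1$ and $3$, and in particular left open whether NMF is statistically harder than the two classical problems.

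\paragraph{Our results.}
We show that the exponent is $3/2$. Let $N(k,\eps)$ be the dimension-free sample complexity of NMF (defined in Section~\ref{sec:prelim}). We prove that
$$N(k,\eps)=O\left(\frac{k^{3/2}\log^3(k/\eps)}{\eps^4}\right)$$
(Theorem~\ref{thm:upper}), and that for every $\eta>0$ there is a $c$ such that
$$N\left(k,(\log k)^{-c}\right)\ge k^{3/2-\eta}$$
for all large $k$ (Theorem~\ref{thm:lower}). Hence $3/2$ is the infimum of the numbers $a$ for which some bound of the form $O(k^a/\eps^b)$ holds. The lower bound is information-theoretic, and applies to every learner that outputs a nonnegative dictionary with $k$ columns. We do not determine the optimal power of $\eps$.

The same two theorems show that the exponent is $2$ for empirical risk minimization (ERM) and for uniform convergence. Every empirical minimizer is $\eps$-optimal in expectation after $\tilde O(k^2/\eps^2)$ examples. On the other hand, a sample of size $k^{2-\eta}$ may have an {\em exact} nonnegative factorization of rank $k$ whose error on new points is at least $(\log k)^{-c}$.

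Our learner rests on a dichotomy among the columns of an optimal dictionary. The columns whose average coefficient is below $k^{-3/4}$ carry total weight at most $k^{1/4}$. The remaining columns overlap little, since nonnegative vectors cannot cancel. Either property lets a suitable Perceptron match these columns with about $k^{3/2}$ bits of advice, and the learner tries all advice strings. For the lower bound, we embed a local decoder for an error-correcting code in a cone. Part of the distribution forces the learner to spend its columns on this decoder, by a rigidity theorem for approximate factorizations (Theorem~\ref{thm:rigid}). The rest rewards the learner for knowing about $k$ codewords, each of about $\sqrt k$ bits.

\paragraph{Related work.}
Much of the theory of NMF concerns computation \citep{Vavasis09,AGKM12} or recovery under a generative model, such as uniform sampling from a simplex \citep{Najafi18}. We make no assumption on the distribution, and our learner takes time exponential in $k$. The VC-dimension of polytopes with $k$ vertices was bounded by \citet{Kupavskii20}, and its order was recently determined \citep{VC26}. Those results concern exact membership, and do not address a fixed accuracy in the reconstruction error.

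A gap between learning and ERM is known in stochastic convex optimization \citep{SSSS10}. Our lower bound for ERM is closest to that of \citet{Feldman16}, who also makes a convex loss depend on a single bit of an encoded message. There the loss can be designed freely, whereas ours must be the squared distance to a cone with few nonnegative generators. To achieve this we combine a lifted parity code \citep{GKS13} with the flow description of the parity polytope \citep{CK05}. Our rigidity theorem is a stable version of the rectangle argument for nonnegative rank \citep{Yannakakis91}.

Our learner is a sample compression scheme \citep{LW86} built on the $p$-norm Perceptron \citep{GLS01,Gentile03}. The technique of listing candidate polyhedra by exhaustively guessing the input to a Perceptron is used by \citet{GKKN21}; see \citet{BHI02} for similar guessing in clustering. Our upper bound for ERM is a small modification of the argument of \citet{MP10}.

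\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\nrm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\fro{\cdot}$ for the Frobenius norm, and $\ip{\cdot}{\cdot}$ for the entrywise inner product. Inequalities and the positive part $(\cdot)_+$ apply entrywise. The $j$th column of $T$ is $\vec t_j$, and similarly for other matrices. Logarithms are to base $2$, and all constants hidden by $O(\cdot)$ are absolute.

\paragraph{Dictionaries and cones.}
A {\em dictionary} is a nonnegative $d\times k$ matrix $T$. Its loss at $\vec x$ is
$$\ell_T(\vec x)=\min_{\vec y\ge0}\nrm{\vec x-T\vec y}^2 .$$
The loss is unchanged when columns are permuted or multiplied by positive scalars. Let $\Pi_T(\vec x)$ be the point nearest to $\vec x$ in the cone $\{T\vec y:\vec y\ge0\}$, and let $\rho_T(\vec x)=\vec x-\Pi_T(\vec x)$. As for any closed convex cone, $\Pi_T$ is $1$-Lipschitz, both $\Pi_T(\vec x)$ and $\rho_T(\vec x)$ have norm at most $\nrm{\vec x}$, and
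\begin{equation}\label{eq:cone}
\ip{\rho_T(\vec x)}{\vec x}=\nrm{\rho_T(\vec x)}^2=\ell_T(\vec x),
\qquad
\ip{\rho_T(\vec x)}{T\vec y}\le0\quad\text{for all }\vec y\ge0 .
\end{equation}
If the columns of a matrix $T$ have norm at least $1$ and nonnegative pairwise inner products, then expanding the square gives
\begin{equation}\label{eq:coef}
\nrm{\vec y}\le\nrm{T\vec y}\qquad\text{for all }\vec y\ge0 .
\end{equation}

\paragraph{Sample complexity.}
Let $\mu$ be a distribution on $\{\vec x\in\R^d:\vec x\ge0,\ \nrm{\vec x}\le1\}$. The {\em risk} of $T$ is $\risk_\mu(T)=\E_\mu\,\ell_T(\vec x)\in[0,1]$, and its {\em excess risk} is $\risk_\mu(T)-\opt(\mu)$, where $\opt(\mu)$ is the least risk of a dictionary with $k$ columns. The average loss on a sample is denoted by $\erisk(T)$. Both kinds of risk have minimizers with unit columns, by \eqref{eq:coef} and compactness.

We let $N(k,\eps)$ be the least $n$ such that, for every $d$, some learner maps $n$ independent examples to a dictionary whose expected excess risk is at most $\eps$ for every $\mu$. We let $\NE(k,\eps)$ be the least $n_0$ such that every rule returning a minimizer of $\erisk$ has this guarantee, for all $d$ and all $n\ge n_0$.

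\paragraph{Two inequalities.}
For $p\ge2$ and $\vec a\ge0$, let $f_p(\vec a)$ be the nonnegative vector with entries $a_j^{p-1}/\nrm{\vec a}_p^{p-2}$, where $f_p(0)=0$. The smoothness of the $p$-norm \citep[see][]{GLS01,Gentile03} says that
$\nrm{\vec a+\vec b}_p^2\le\nrm{\vec a}_p^2+2\ip{f_p(\vec a)}{\vec b}+(p-1)\nrm{\vec b}_p^2$.
For arbitrary $\vec a,\vec b$ we have $(\vec a+\vec b)_+\le|\vec a_++\vec b|$, and so
\begin{equation}\label{eq:smooth}
\nrm{(\vec a+\vec b)_+}_p^2\le\nrm{\vec a_+}_p^2+2\ip{f_p(\vec a_+)}{\vec b}+(p-1)\nrm{\vec b}_p^2 .
\end{equation}
We also use the vector contraction inequality.

\begin{theorem}[\citealp{Maurer16}]\label{thm:contract}
Let $\mathcal G$ be a class of maps into $\R^k$, let $\phi:\R^k\to\R$ be $L$-Lipschitz, and let $\sigma_i,\sigma_{ij}$ be independent uniform signs. For all $\vec x_1,\dots,\vec x_n$,
$$\E\sup_{g\in\mathcal G}\sum_i\sigma_i\phi(g(\vec x_i))\le\sqrt2L\;\E\sup_{g\in\mathcal G}\sum_{i,j}\sigma_{ij}g_j(\vec x_i).$$
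\end{theorem}

\paragraph{Codes.}
Let $q\ge4$ be a power of two, let $2\le m\le q$, and put $s=q^m$. Let $\mathcal C$ be the $\F_2$-linear space of functions $c:\F_q^m\to\F_2$ that sum to zero on every affine line. If $L$ is a line through $P$, we call $L\setminus\{P\}$ a {\em punctured line} at $P$. A codeword $c$ has parity $c(P)$ on every punctured line at $P$. The following facts are standard.

\begin{lemma}\label{lem:code}
Let $D=\lfloor q/m\rfloor^m\ge s/(2m)^m$.
\begin{enumerate}
\item There is a set $I\subset\F_q^m$ of size $D$ on which the codewords take all $2^D$ patterns.
\item Let $c$ be uniform in $\mathcal C$. Given its values at $n$ fixed points, $c(P)$ is still uniform for all but at most $ns/D$ points $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $I=I_0^m$ with $|I_0|=\lfloor q/m\rfloor$. Every $0/1$ pattern on $I$ extends to a polynomial over $\F_q$ of total degree at most $m(|I_0|-1)\le q-2$. This polynomial sums to zero on every line, because $\sum_{t\in\F_q}t^j=0$ for $0\le j\le q-2$. Composing it with an $\F_2$-linear map $\F_q\to\F_2$ that sends $1$ to $1$ gives the required codeword.

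For the second item, $c(P)$ is conditionally uniform unless evaluation at $P$ lies in the span of the $n$ observed evaluations. Let $Z$ be the set of such $P$. Since $\mathcal C$ is translation invariant, the evaluations on any translate of $I$ are linearly independent. So each translate of $I$ contains at most $n$ points of $Z$, and averaging over translates gives $|Z|D/s\le n$.
\end{proof}

\section{Learning nonnegative dictionaries}

We first prove the lower bounds, for ERM and for arbitrary learners, and then give upper bounds with the same exponents.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $q\ge4$ be a power of two with $\log k\le q\le k^{1/10}$, and put $\beta=\log\log k/\log q$. Then
\begin{enumerate}
\item $\NE(k,q^{-C})\ge q^{-C}k^{2-\beta}$.
\item $N(k,q^{-C})\ge q^{-C}k^{3/2-\beta}$.
\end{enumerate}
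\end{theorem}

The statements in the introduction follow, for $0<\eta\le1$, by taking $q$ to be the least power of two above $(\log k)^{2/\eta}$. Both items use the same construction. We describe a sparse linear system that checks parities along lines, and then turn it into a $0/1$ matrix.

\paragraph{The linear system.}
Let $W=\F_q^h$ with $2\le h\le q$, and list the nonzero elements of $\F_q$ as $\tau_1,\dots,\tau_{q-1}$. The system has three kinds of {\em sites}, arranged in $q^{O(1)}$ layers, each layer a copy of $W$.
\begin{itemize}
\item Each $w\in W$ is an {\em input}, and has one variable $\xi_w$.
\item Each pair $(i,z)$ with $1\le i\le q-1$ and $z\in W$ is a {\em gate}. It has four variables $\pi_{00},\pi_{01},\pi_{10},\pi_{11}$, indexed by an incoming bit and a bit that is read. For each gate we write
$$\gin=\pi_{10}+\pi_{11},\qquad\grd=\pi_{01}+\pi_{11},\qquad\gout=\pi_{01}+\pi_{10}.$$
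\item Each triple $(i,l,z)$ with $1\le i\le q-2$, $0\le l\le h$ and $z\in W$ is a {\em junction}. A {\em link} variable leaves $(i,l-1,z)$ and enters $(i,l,z')$ whenever $z$ and $z'$ agree outside coordinate $l$. The {\em sources} $(0,h,z)$ and {\em sinks} $(q-1,0,z)$ are also junctions. The quantity $\gin$ of gate $(i,z)$ leaves junction $(i-1,h,z)$, and its quantity $\gout$ enters junction $(i,0,z)$.
\end{itemize}
Every site $\sigma$ has a linear form $\Lambda_\sigma$. At an input $w$, it is $\xi_w$ minus the sum of $\grd$ over the gates $(i,w/\tau_i)$. At a gate, it is the sum of the four variables. At a junction, it is the sum of what enters minus the sum of what leaves. There are at most $q^3|W|$ variables. Each occurs in at most three forms, each form has at most $2q$ variables, and all coefficients are $\pm1$.

A {\em test} is a triple $(Q,P,a)$, where $Q\subseteq W$ is an affine subspace of positive dimension, $P\in Q$, and $a\in\{0,1\}$. The punctured lines at $P$ that lie in $Q$ partition $Q\setminus\{P\}$; we call them the lines of the test. There are $(|Q|-1)/(q-1)\ge|Q|/q$ of them. For each such line $L$, fix $u$ with $L=\{P+\tau_iu:1\le i\le q-1\}$, independently of $a$. The {\em route} of $L$ consists of the gates $(i,u+P/\tau_i)$, the junctions $(i,l,u+P_{i,l})$, and the links between consecutive ones among these junctions. Here $P_{i,l}$ takes its first $l$ coordinates from $P/\tau_{i+1}$ and the others from $P/\tau_i$.

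A route thus runs from a source to a sink, and its $i$th gate reads the input $P+\tau_iu$. The routes of a test are disjoint, since they have different vectors $u$. The {\em active} variables are those on the routes and the inputs in $Q$; we denote their set by $\Gamma$. The {\em target} $b_\sigma$ is $1$ at the gates on the routes, $a$ at their sinks and at the input $P$, and $0$ at all other sites. For $\xi\in[0,1]^\Gamma$ we evaluate $\Lambda_\sigma(\xi)$ with the inactive variables set to zero.

\paragraph{The matrix.}
Put $A=3q$. For each variable, the matrix $S$ has $2A$ columns $\on_1,\dots,\on_A$ and $\off_1,\dots,\off_A$. For each pair $(r,r')\in\{1,\dots,A\}^2$ the variable has a {\em grid row}, with ones in its columns $\on_r$ and $\off_{r'}$ only. Each site $\sigma$ has two further rows $\sigma^+$ and $\sigma^-$. If $\Lambda_\sigma$ is the $r$th form in which a variable occurs (so $r\le3$), we delete the grid row $(r,r)$ of that variable. If the coefficient is $+1$, we give $\on_r$ a one in row $\sigma^+$ and $\off_r$ a one in row $\sigma^-$. If it is $-1$, we do the opposite.

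This makes at most $6q^4|W|$ columns. We may add any number of {\em padding} columns, each with ones in $A$ rows of its own. The resulting matrix satisfies
\begin{equation}\label{eq:design}
\begin{gathered}
\text{every column has exactly $A$ ones, every row has at most $A-1$ ones,}\\
\text{and there is no $2\times2$ all-ones submatrix.}
\end{gathered}
\end{equation}
For the last property, note that a column meets at most one site row, that columns of different variables share no grid row, and that two columns of the same variable share no site row and at most one grid row. The row and column sums give $\nrm S\le A$.

For $\xi\in[0,1]^\Gamma$, let $\vec y(\xi)$ be the coefficient vector that equals $\xi_\gamma$ on the on-columns and $1-\xi_\gamma$ on the off-columns of each $\gamma\in\Gamma$, and vanishes elsewhere. Then $S\vec y(\xi)$ is $1$ on the grid rows of active variables, and $0$ on the other grid rows and on the padding rows. In rows $\sigma^+$ and $\sigma^-$ it equals $n_\sigma^-+\Lambda_\sigma(\xi)$ and $n_\sigma^+-\Lambda_\sigma(\xi)$, where $n_\sigma^\pm$ counts the active variables with coefficient $\pm1$ in $\Lambda_\sigma$. We define the vector $\vec X=\vec X(Q,P,a)$ by the same formulas, with $b_\sigma$ in place of $\Lambda_\sigma(\xi)$.

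\begin{lemma}\label{lem:test}
Every test $(Q,P,a)$ has the following properties.
\begin{enumerate}
\item If $v\in\{0,1\}^Q$ has $v(P)=a$ and parity $a$ on every line of the test, then $\vec X=S\vec y(\xi)$ for some $\xi\in\{0,1\}^\Gamma$ that agrees with $v$ on the inputs.
\item $|\Gamma|\le(q+5)|Q|$, the entries of $\vec X$ lie in $[0,2q]$, and $\nrm{\vec X}^2\le q^{O(1)}|Q|$.
\item Let $\vec y\ge0$ and $\Delta=\nrm{S\vec y-\vec X}$. There are $\xi\in[0,1]^\Gamma$ and numbers $\eta_L\ge0$ with
$$\nrm{\vec y-\vec y(\xi)}\le q^{O(1)}\Delta,\qquad\sum_L\eta_L\le q^{O(1)}\sqrt{|Q|}\,\Delta,$$
such that for every line $L$ of the test and every $v\in\{0,1\}^L$ of parity different from $a$,
$$\sum_{w\in L}|\xi_w-v(w)|\ge1-\eta_L .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Given a line $L$ and an assignment $v$ on it, write $w_i=P+\tau_iu$, $v_i=v(w_i)$ and $\alpha_i=v_1\oplus\dots\oplus v_i$, with $\alpha_0=0$.

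For the first item, set $\pi_{\alpha_{i-1}v_i}=1$ at the $i$th gate of each route, set the other three variables of the gate to zero, and give the value $\alpha_i$ to the links between this gate and the next. Then every form attains its target.

For the second, a route has $4(q-1)+h(q-2)\le(q+4)(q-1)$ variables, which gives the bound on $|\Gamma|$. An assignment as in the first item always exists, so $\vec X$ is a sum of $A|\Gamma|$ distinct columns of $S$. The remaining bounds follow, as each row has at most $2q$ ones.

For the third, let $\delta_\gamma$ be the largest absolute entry of $S\vec y-\vec X$ on the grid rows of the variable $\gamma$. If $\gamma$ is inactive, all of its coefficients in $\vec y$ are at most $\delta_\gamma$. Likewise, the coefficient of a padding column equals the error on any of its rows. If $\gamma$ is active, let $\xi_\gamma$ be the minimum of $1$ and the coefficient of $\on_A$. No grid row $(A,r)$ or $(r,A)$ was deleted. These rows show in turn that the coefficient of $\on_A$ is within $\delta_\gamma$ of $\xi_\gamma$, that all off-coefficients are within $2\delta_\gamma$ of $1-\xi_\gamma$, and that all on-coefficients are within $3\delta_\gamma$ of $\xi_\gamma$. Hence $\nrm{\vec y-\vec y(\xi)}\le3\sqrt{2A}\,\Delta$. The violations $\nu_\sigma=|\Lambda_\sigma(\xi)-b_\sigma|$ therefore satisfy
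$$\sum_\sigma\nu_\sigma^2\le\nrm{S\vec y(\xi)-\vec X}^2\le q^{O(1)}\Delta^2 .$$
Let $\eta_L$ be three times the sum of $\nu_\sigma$ over the inputs in $L$ and the sites on its route. These sets of sites are disjoint for different $L$, so Cauchy--Schwarz gives the bound on $\sum_L\eta_L$.

Now fix $L$ and $v$, and let $\sigma$ be the $i$th gate of the route. If a pair of bits has parity different from $\alpha_i$, then its first bit differs from $\alpha_{i-1}$ or its second differs from $v_i$. The $\pi$-weights of these three events equal $|\gout_i-\alpha_i|$, $|\gin_i-\alpha_{i-1}|$ and $|\grd_i-v_i|$ respectively, each up to an error of $\nu_\sigma$. So
$$|\gout_i-\alpha_i|\le|\gin_i-\alpha_{i-1}|+|\grd_i-v_i|+3\nu_\sigma .$$
The quantities $|\gin_1|$, $|\grd_i-\xi_{w_i}|$ and $|\gout_{q-1}-a|$ are the violations at the source, at $w_i$ and at the sink. Also $|\gin_{i+1}-\gout_i|$ is at most the total violation at the junctions between the two gates. Summing along the route gives $1=|\alpha_{q-1}-a|\le\sum_i|\xi_{w_i}-v_i|+\eta_L$.
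\end{proof}

This already suffices for ERM, where we store one codeword in each of $k/2$ columns.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, first item]
Let $m$ be the largest integer with $12q^{m+4}\le k$. Then $2\le m\le\log k/\log q$, so that $2m\le\log k\le q$ and $(2m)^m\le k^\beta$. Take $W=\F_q^m$ and $s=q^m$, and let $I$ be as in Lemma~\ref{lem:code}. Without padding, $S$ has at most $k/2$ columns. Put $R=\lfloor k/2\rfloor$, add new coordinates $\vec e_0,\dots,\vec e_R$, and define
$$\vec x_{j,P}=\vec X(W,P,0)+\sqrt s\,(\vec e_0+\vec e_j),\qquad1\le j\le R,\quad P\in I .$$
Given codewords $c_1,\dots,c_R$, let $\vec y^j$ be the indicator vector of the columns that {\em encode} $c_j$. These are the on-columns of the inputs $w$ with $c_j(w)=1$ and the off-columns of those with $c_j(w)=0$. Let $T_c$ consist of the columns of $S$ that do not belong to inputs, the $R$ vectors $S\vec y^j+\sqrt s\,(\vec e_0+\vec e_j)$, and enough zero columns to make $k$ in all.

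If $c_j(P)=0$, then $T_c$ has zero loss at $\vec x_{j,P}$, by Lemma~\ref{lem:test}(1). Suppose that $c_j(P)=1$. Consider a nonnegative combination of the columns at distance $\Delta$ from $\vec x_{j,P}$, with coefficients $\lambda_1,\dots,\lambda_R$ on the $R$ new columns. The coordinates $\vec e_j$ and $\vec e_0$ give $|\lambda_j-1|\le\Delta/\sqrt s$ and $\sum_{i\ne j}\lambda_i\le2\Delta/\sqrt s$. On the old coordinates, the combination equals $S\vec y$ for some $\vec y\ge0$ whose input part is $\sum_i\lambda_i\vec y^i$. Since $\nrm{\vec y^i}=\sqrt{As}$, this input part is within distance $3\sqrt A\,\Delta$ of $\vec y^j$. The codeword $c_j$ has odd parity on every line of the test, so Lemma~\ref{lem:test}(3) gives a $\xi$ with
$$\frac sq-q^{O(1)}\sqrt s\,\Delta\le\sum_w|\xi_w-c_j(w)|\le q^{O(1)}\sqrt s\,\Delta .$$
Thus $\Delta^2\ge q^{-O(1)}s$.

Scale the $RD$ points into the unit ball by a common factor $q^{-O(1)}/\sqrt s$, and let $\mu$ be uniform on them. Taking all codewords to be zero shows that $\opt(\mu)=0$. Given a sample of size at most $RD/2$, use Lemma~\ref{lem:code}(1) to choose codewords such that, for $P\in I$, we have $c_j(P)=0$ exactly when $\vec x_{j,P}$ was sampled. Then $\erisk(T_c)=0$ and $\risk_\mu(T_c)\ge q^{-O(1)}$. Finally, $RD\ge q^{-O(1)}k^{2-\beta}$.
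\end{proof}

Against an arbitrary learner we cannot choose the dictionary, and the distribution itself must force it to resemble $S$. For the rest of this subsection, let $m$ be the largest integer with $6q^{2m+4}\le k$, and let $s=q^m$. As before, $4\le2m\le q$ and $(2m)^m\le k^\beta$. Also $s^2\le k\le q^{O(1)}s^2$. Take $W=\F_s^2$, identified with $\F_q^{2m}$ by a choice of basis, and pad $S$ to exactly $k$ columns.

Call the $s^2$ non-vertical $\F_s$-lines of $W$ {\em blocks}. Two distinct blocks share at most one point. Projection to the first coordinate identifies each block with $\F_s\cong\F_q^m$, as an affine space over $\F_q$, so a codeword of $\mathcal C$ can be written on any block. Throughout, $Q$ is a uniformly random block and $P$ is a uniformly random point of $Q$.

\begin{lemma}\label{lem:spread}
Let $\vec X=\vec X(Q,P,a)$, where $a$ is an independent uniform bit. For the orthogonal projection $\Pi_V$ onto any fixed subspace $V$, we have $\E\nrm{\Pi_V\vec X}^2\le q^{O(1)}\sqrt{\dim V}$.
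\end{lemma}

\begin{proof}
Say that a test {\em uses} the inputs in $Q$ and the sites on its routes. In each layer, the used sites lie in a block $(Q-P)+P'$, where $P'$ is $P$, $P/\tau_i$ or $P_{i,l}$. In every case $P\mapsto P'$ is a bijection of $W$. The slope of $Q$ and the point $P\in W$ are independent and uniform, so this block is uniformly distributed. Two independent uniform blocks coincide with probability $s^{-2}$. The size of their intersection therefore has second moment at most $2$.

Attach the rows $\sigma^\pm$ to the site $\sigma$, and attach each grid row to the site of its variable (for a link, the junction that it leaves). Each site has $q^{O(1)}$ rows, and $\vec X$ is supported on the rows of used sites. So for an independent copy $\vec X'$, the product $\ip{\vec X}{\vec X'}$ is at most $q^{O(1)}$ times the number of sites used by both tests. Summing over the layers gives $\E\ip{\vec X}{\vec X'}^2\le q^{O(1)}$. The left side equals $\fro{\E\,\vec X\vec X^\top}^2$, and
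$\E\nrm{\Pi_V\vec X}^2=\ip{\Pi_V}{\E\,\vec X\vec X^\top}\le\sqrt{\dim V}\fro{\E\,\vec X\vec X^\top}$.
\end{proof}

Add a new coordinate $\vec e_Q$ for each block. Give the $j$th column of $S$ weight $\kappa_j=1$ if it belongs to an input, and weight $\kappa_j=8q(q+5)$ otherwise. Put $\omega=1/(16qA)$ and $\lambda=q^{-C_0}$, with an absolute constant $C_0$ to be chosen. Consider the objective
$$\Phi(T)=\frac1{s^2}\sum_{j=1}^k\kappa_j\,\ell_T(\vec s_j)+\frac\omega s\,\E\,\ell_T\bigl(\vec X(Q,P,a)+\lambda\sqrt s\,\vec e_Q\bigr).$$
We write $\Phi_\circ$ for this objective when $a$ is an independent uniform bit. Given a family $c=(c_Q)$ of codewords, one for each block, we write $\Phi_c$ for the objective with $a=c_Q(P)$.

\begin{lemma}\label{lem:gap}
If $C_0$ is large enough, then for every family $c$,
$$\min_T\Phi_c(T)\le\lambda^2\Bigl(\omega-\omega^2A+\frac{\omega^2A}{8q}\Bigr)
\qquad\text{and}\qquad
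\min_T\Phi_\circ(T)\ge\lambda^2\Bigl(\omega-\omega^2A+\frac{\omega^2A}{4q}\Bigr).$$
\end{lemma}

\begin{proof}
We write $T'$ for the restriction of a dictionary $T$ to the old coordinates, and $\lambda U$ for its restriction to the new ones.

For the first bound take $T'=S$. Let row $Q$ of $U$ equal $\omega/\sqrt s$ on the $As$ input columns that encode $c_Q$ on $Q$, and zero elsewhere. The first term of $\Phi_c$ is at most $\lambda^2\fro U^2/s^2=\lambda^2\omega^2A$. In the second term, use the coefficient vector $\vec y$ of Lemma~\ref{lem:test}(1) with $v=c_Q$. Then $S\vec y=\vec X$, and $U\vec y$ equals $\omega A\sqrt s$ in coordinate $Q$ and at most $\omega A/\sqrt s$ in every other coordinate. The second term is therefore at most $\lambda^2\omega\left((1-\omega A)^2+\omega^2A^2\right)$. The total is at most $\lambda^2(\omega-\omega^2A+2\omega^3A^2)$, as claimed.

For the second bound, fix $T$. We may assume that $\Phi_\circ(T)\le\lambda^2\omega$. Below, $\iota$ denotes a quantity of the form $q^{O(1)}\lambda^{\Omega(1)}$, possibly different at each occurrence, with implied constants that do not depend on $C_0$.

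\medskip\noindent{\em Step 1: Most columns of $T'$ are close to those of $S$.}
Let the $j$th column of $Y\ge0$ be an optimal coefficient vector for $\vec s_j$. Then $\fro{T'Y-S}^2\le\lambda^2s^2\le\lambda^2k$. We apply Theorem~\ref{thm:rigid}, which is proved in Section~\ref{sec:rigid}. Put $\theta=3A\lambda^{1/6}$, which we may assume is at most $1/2$. After permuting and rescaling the columns of $T$, we obtain a set $G$ of at least $(1-\theta)k$ indices such that
$$Y_{jj}=1\quad\text{and}\quad\nrm{\vec t'_j-\vec s_j}\le\theta\qquad\text{for }j\in G .$$
Since $\vec t'_j\ge0$ and $\vec s_j$ is a $0/1$ vector, this implies $\vec t'_j\ge(1-\theta)\vec s_j$ for $j\in G$.

\medskip\noindent{\em Step 2: These columns nearly reconstruct the tests.}
Let $\vec y$ be an optimal coefficient vector for $\vec X+\lambda\sqrt s\,\vec e_Q$, and let $\vec z$ agree with $\vec y$ on $G$ and vanish elsewhere. We claim that
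\begin{equation}\label{eq:fit}
\E\nrm{S\vec z-\vec X}^2\le\iota s .
\end{equation}
By assumption, $\E\nrm{T'\vec y-\vec X}^2\le\lambda^2s$. Put $\vec g=T'\vec y-(1-\theta)S\vec z$, so that $0\le\vec g\le T'\vec y$ by Step 1. As $T\vec y$ is a projection, $T'\vec y$ has norm at most $q^{O(1)}\sqrt s$. The same bound follows for $\vec g$ and $S\vec z$, and by \eqref{eq:coef} for $\vec z$.

Let $B$ be the matrix whose $j$th column is $\vec t'_j-(1-\theta)\vec s_j$ for $j\in G$, and zero otherwise. Since $\fro B^2\le4A\theta^2k$, at most $4A\theta k$ singular values of $B$ exceed $\sqrt\theta$. Let $V$ be spanned by the corresponding left singular vectors and by the columns $\vec t'_j$ with $j\notin G$. Then $\dim V\le5A\theta k$, and Lemma~\ref{lem:spread} gives $\E\nrm{\Pi_V\vec X}^2\le\iota s$. From $\vec g=B\vec z+\sum_{j\notin G}y_j\vec t'_j$ we see that $\vec g$ is within distance $\sqrt\theta\nrm{\vec z}$ of $V$. Therefore
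$$\nrm{\vec g}^2\le\ip{\vec g}{T'\vec y}\le\nrm{\vec g}\nrm{T'\vec y-\vec X}+\nrm{\vec g}\nrm{\Pi_V\vec X}+\sqrt\theta\nrm{\vec z}\nrm{\vec X},$$
and so $\E\nrm{\vec g}^2\le\iota s$. Now \eqref{eq:fit} follows from $S\vec z-\vec X=(T'\vec y-\vec X)-\vec g+\theta S\vec z$.

\medskip\noindent{\em Step 3: The mean coefficient vectors are short.}
Put $\nrm{\vec z}_*^2=\sum_jz_j^2/\kappa_j$ and $\vec m_Q=\E[\vec z\mid Q]$. For fixed $(Q,P)$, let $\vec z^0,\vec z^1$ be the values of $\vec z$ for the two choices of $a$. Let $\xi^a$ and $\eta_L^a$ be obtained from $\vec z^a$ by Lemma~\ref{lem:test}(3). The two tests have the same active variables, so we may put $\bar\xi=(\xi^0+\xi^1)/2$. Let $v(w)\in\{0,1\}$ be nearest to $\bar\xi_w$. Then
$$2\bar\xi_w(1-\bar\xi_w)\ge|\bar\xi_w-v(w)|=\tfrac12|\xi^0_w-v(w)|+\tfrac12|\xi^1_w-v(w)| .$$
On each line $L$ of the test, the parity of $v$ is wrong for one of the two choices of $a$. The sum of the right side over $w\in L$ is thus at least $(1-\eta_L^0-\eta_L^1)/2$. An active variable $\gamma$ contributes $A(1-2\bar\xi_\gamma(1-\bar\xi_\gamma))$ to $\nrm{\vec y(\bar\xi)}^2$. Treating the inputs and the other variables separately, we get
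$$\nrm{\vec y(\bar\xi)}_*^2\le As-\frac{As}{2q}+\frac A2\sum_L(\eta_L^0+\eta_L^1)+\frac{A(q+5)s}{8q(q+5)} .$$
By \eqref{eq:fit} and Lemma~\ref{lem:test}(3), both $\sum_L(\eta_L^0+\eta_L^1)$ and $\nrm{(\vec z^0+\vec z^1)/2-\vec y(\bar\xi)}^2$ have expectation at most $\iota s$. Also $\nrm{\vec y(\bar\xi)}^2\le q^{O(1)}s$. Jensen's inequality and the triangle inequality now give
\begin{equation}\label{eq:short}
\E\nrm{\vec m_Q}_*^2\le\E\nrm{\frac{\vec z^0+\vec z^1}2}_*^2\le As\Bigl(1-\frac3{8q}\Bigr)+\iota s .
\end{equation}

\medskip\noindent{\em Step 4: The error on the new coordinates.}
Let $\Pi$ be the projection onto the orthogonal complement of the columns $\vec u_j$ of $U$ with $j\notin G$, and put $\bar U=\Pi U$. Then $\E\nrm{\Pi\vec e_Q}^2\ge1-\theta k/s^2$. For $j\in G$, the $j$th column of $UY$ is entrywise at least $\vec u_j$, because $U,Y\ge0$ and $Y_{jj}=1$. For $j\notin G$ we have $\bar{\vec u}_j=0$. Hence $\ell_T(\vec s_j)\ge\lambda^2\nrm{\bar{\vec u}_j}^2$ for all $j$. Moreover,
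$$\nrm{\sqrt s\,\vec e_Q-U\vec y}^2\ge\nrm{\sqrt s\,\Pi\vec e_Q-\bar U\vec z}^2\ge s\nrm{\Pi\vec e_Q}^2-2\sqrt s\ip{\vec e_Q}{\bar U\vec z} .$$
We add these contributions, complete the square in each entry of $\bar U$, and apply \eqref{eq:short}:
\begin{align*}
\frac{\Phi_\circ(T)}{\lambda^2}
&\ge\omega-\iota+\E\sum_j\Bigl(\kappa_j\bar U_{Qj}^2-\frac{2\omega}{\sqrt s}\,\bar U_{Qj}\,\vec m_Q(j)\Bigr)\\
&\ge\omega-\iota-\frac{\omega^2}s\,\E\nrm{\vec m_Q}_*^2
\ \ge\ \omega-\omega^2A+\frac{3\omega^2A}{8q}-\iota .
\end{align*}
For a large enough absolute constant $C_0$, the last $\iota$ is at most $\omega^2A/(8q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, second item]
We turn the objectives into distributions. With probability $1/2$, output $\sqrt{k\kappa_j/(s^2Z)}\;\vec s_j$ for a uniform $j$. Otherwise output $\sqrt{\omega/(sZ)}\,(\vec X(Q,P,a)+\lambda\sqrt s\,\vec e_Q)$. These points are nonnegative, and for some $Z=q^{O(1)}$ they all lie in the unit ball. The two ways of choosing $a$ define distributions $\mu_\circ$ and $\mu_c$. Since the loss is homogeneous of degree two, their risks are $\Phi_\circ/(2Z)$ and $\Phi_c/(2Z)$. By Lemma~\ref{lem:gap}, there is an $\eps_0\ge q^{-O(1)}$ such that
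$$\opt(\mu_c)\le\opt(\mu_\circ)-\eps_0\qquad\text{for all }c .$$

Choose the codewords $c_Q$ independently and uniformly, and give a learner $n$ examples from $\mu_c$. We may also tell it the index $j$ or the triple $(Q,P,a)$ behind each example. By Lemma~\ref{lem:code}(2), applied to each block, the bit $c_Q(P)$ remains uniform for all but $ns/D$ of the $s^3$ pairs $(Q,P)$. So the posterior mean of $\mu_c$ is within total variation distance $n/(s^2D)$ of $\mu_\circ$. The learner's output $\widehat T$ therefore satisfies
$$\E\,\risk_{\mu_c}(\widehat T)\ge\opt(\mu_\circ)-\frac n{s^2D} .$$
If $n\le\eps_0s^2D/2$, then for some $c$ the expected excess risk is at least $\eps_0/2$. It remains to note that $s^2D\ge s^3/(2m)^m\ge q^{-O(1)}k^{3/2-\beta}$.
\end{proof}

\subsection{Algorithms}

By the first item of Theorem~\ref{thm:lower}, uniform convergence over all dictionaries cannot give an exponent below $2$. We show that it does give $2$. To reach $3/2$, we minimize the empirical risk over a short list of dictionaries generated from the sample.

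\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $0<\eps<1$.
\begin{enumerate}
\item For every $d$ and $\mu$, a sample of size $n$ has $\E\sup_T|\risk_\mu(T)-\erisk(T)|=O\bigl(k\sqrt{\log(nk)/n}\bigr)$. Consequently, $\NE(k,\eps)=O(k^2\log(k/\eps)/\eps^2)$.
\item $N(k,\eps)=O(k^{3/2}\log^3(k/\eps)/\eps^4)$.
\end{enumerate}
\end{theorem}

We begin by describing the list. Let $\vec x_1,\dots,\vec x_n$ be the sample, let $p=2+\ln k$, and let $l_0=\lceil\frac12\log k\rceil$. Let $\mathcal I$ be the partition of $(0,1]$ into the interval $(0,2^{-l_0}]$ and the intervals $(2^{-l},2^{1-l}]$ for $1\le l\le l_0$.

A {\em run} starts by declaring a set $H$ of column indices {\em heavy}, and the others {\em light}. It maintains a real $d\times k$ matrix $\Theta$, initially zero, which determines a dictionary $T$. The light columns of $T$ are those of $\Theta_+$. The heavy columns are obtained by restricting $\Theta_+$ to the columns in $H$ and applying $f_p$ to each row. In each round, the run may make one move of each of the following kinds, both using the dictionary $T$ from the start of the round.
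\begin{itemize}
\item A {\em light move} $(i,j)$, where $j\notin H$, adds $k^{1/4}\rho_T(\vec x_i)$ to column $j$ of $\Theta$.
\item A {\em heavy move} $(i,I,J)$, where $I\in\mathcal I$ and $J\subseteq H$, adds $\rho_T(\vec x_i)/|I|$ to every column of $\Theta$ in $J$. Here $|I|$ is the length of $I$.
\end{itemize}
For an integer $M\ge k$, let $\mathcal L_M$ be the list of final dictionaries of all runs that have at most $M$ rounds and whose sets $J$ have total size at most $5M$. Such a run is specified by $O(M)$ indices. Hence there are $(nk)^{O(M)}$ runs, regardless of $d$.

\begin{lemma}\label{lem:list}
For every sample, some $T\in\mathcal L_M$ has empirical risk within $O(k^{3/4}\log k/\sqrt M)$ of the minimum over all dictionaries.
\end{lemma}

\begin{proof}
Let $T^*$ be a minimizer of $\erisk$ with unit columns, and let $\vec y_i$ be an optimal coefficient vector for $\vec x_i$. Then $\nrm{\vec y_i}\le\nrm{T^*\vec y_i}\le1$. Let $\bar{\vec y}$ be the mean of the $\vec y_i$, and put $H=\{j:\bar{\vec y}(j)\ge k^{-3/4}\}$. We have $\nrm{T^*\bar{\vec y}}\le1$ and $0\le\sum_{j\in H}\vec t^*_j\le k^{3/4}T^*\bar{\vec y}$. Therefore
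\begin{equation}\label{eq:split}
\sum_{j\notin H}\bar{\vec y}(j)\le k^{1/4}
\qquad\text{and}\qquad
\Bigl\Vert\sum_{j\in H}\vec t^*_j\Bigr\Vert\le k^{3/4} .
\end{equation}

We choose a run of $M$ rounds at random, with independent choices in each round. The light move $(i,j)$ is made with probability $\vec y_i(j)/(nk^{1/4})$. For the heavy move, we choose $I\in\mathcal I$ with probability $|I|^2$, choose $i$ uniformly and $b\in I$ uniformly, and let $J=\{j\in H:\vec y_i(j)\ge b\}$. In both cases the probabilities sum to at most one, and with the remaining probability no move is made.

The intervals in $\mathcal I$ partition $(0,1]$. So, given the past, the expected increment of $\Theta$ in a round is $\frac1n\sum_i\rho_T(\vec x_i)\vec y_i^\top$, on both the light and the heavy columns. Except in the lowest interval we have $|I|\le b$, and hence, given $i$,
\begin{equation}\label{eq:size}
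\E|J|\le4^{-l_0}k+\int_0^1b\,\bigl|\{j:\vec y_i(j)\ge b\}\bigr|\,db\le1+\tfrac12\nrm{\vec y_i}^2\le\tfrac32 .
\end{equation}

Write $\rho=\rho_T(\vec x_i)$. By \eqref{eq:cone},
$$\ell_{T^*}(\vec x_i)=\nrm{\vec x_i-T^*\vec y_i}^2\ge2\ip{\rho}{\vec x_i-T^*\vec y_i}-\nrm\rho^2=\ell_T(\vec x_i)-2\ip{\rho}{T^*\vec y_i} .$$
Let $T_t$ be the dictionary at the start of round $t$. Averaging over $i$ and summing over the rounds shows that the final matrix $\Theta$ satisfies
\begin{equation}\label{eq:progress}
\E\sum_{t=1}^M\bigl(\erisk(T_t)-\erisk(T^*)\bigr)\le2\,\E\ip{\Theta}{T^*} .
\end{equation}

To bound the right side, let $\Psi_1$ be the squared Frobenius norm of the light part of $\Theta_+$. Let $\Psi_2$ be the sum of the squared $p$-norms of the rows of its heavy part. We apply \eqref{eq:smooth} row by row, with exponent $2$ for $\Psi_1$ and exponent $p$ for $\Psi_2$. By the definition of $T$, the first-order terms add up to a nonnegative combination of the products $\ip{\vec t_j}{\rho_T(\vec x_i)}$, and these are nonpositive by \eqref{eq:cone}. Thus a light move raises $\Psi_1$ by at most $\sqrt k$. Since $k^{1/p}\le e$, a heavy move raises $\Psi_2$ by at most $(p-1)e^2/|I|^2$. At the end of the run,
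$$\E\,\Psi_1\le M\sqrt k,\qquad\E\,\Psi_2\le M(p-1)e^2|\mathcal I|=O(M\log^2k).$$
As $T^*\ge0$, we have $\ip\Theta{T^*}\le\ip{\Theta_+}{T^*}$. The light columns contribute at most $\sqrt{k\Psi_1}$ to the latter. In the heavy part of $T^*$, the $\ell_1$ norms of the rows are the entries of $\sum_{j\in H}\vec t_j^*$. We bound the $\ell_\infty$ norm of each row of the heavy part of $\Theta_+$ by its $p$-norm. Cauchy--Schwarz and \eqref{eq:split} then show that the heavy columns contribute at most $k^{3/4}\sqrt{\Psi_2}$. Hence $\E\ip\Theta{T^*}=O(k^{3/4}\sqrt M\log k)$.

The summands in \eqref{eq:progress} are nonnegative. By Markov's inequality and \eqref{eq:size}, with probability at least $1-1/3-3/10>0$ their sum is at most three times its expectation and the sets $J$ have total size at most $5M$. In such a run every $T_t$ belongs to $\mathcal L_M$, and the best of them satisfies the claim.
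\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first item we may assume that $d\ge k$. Apart from the zero dictionary, which contributes $O(1/\sqrt n)$, it suffices to consider dictionaries with unit columns. Let $\mathcal B$ be the set of $k\times k$ matrices with unit columns and nonnegative pairwise inner products. Each dictionary under consideration is $VB$, where $B\in\mathcal B$ and $V\in\R^{d\times k}$ has orthonormal columns, and we bound the deviation over all such products. By \eqref{eq:coef}, optimal coefficient vectors have norm at most one. So replacing $\mathcal B$ by a $(1/n)$-net of it in the Frobenius norm changes each loss by at most $2/n$. There is such a net of size at most $(1+2n\sqrt k)^{k^2}$.

For fixed $B$ we have $\ell_{VB}(\vec x)=\nrm{\vec x}^2-\phi_B(V^\top\vec x)$, where $\phi_B(\vec z)=\min\{1,\nrm{\Pi_B(\vec z)}\}^2$. The function $\phi_B$ is $2$-Lipschitz, however large $\nrm B$ may be. By symmetrization and Theorem~\ref{thm:contract}, the expected supremum over $V$ of the deviation is at most a constant times
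$$\frac1{\sqrt n}+\frac1n\,\E\sum_{j=1}^k\Bigl\Vert\sum_i\sigma_{ij}\vec x_i\Bigr\Vert\le\frac{k+1}{\sqrt n} .$$
This supremum changes by at most $1/n$ when one example is replaced. McDiarmid's inequality and a union bound over the net give the first item.

For the second item, the learner returns a member of $\mathcal L_M$ of least empirical risk. The dictionary of a fixed run depends on at most $2M$ examples, in fixed positions, and is independent of the others. Suppose that $n\ge4M$. Hoeffding's inequality on the other examples and a union bound over the runs give
$$\E\max_{T\in\mathcal L_M}|\risk_\mu(T)-\erisk(T)|=O\left(\sqrt{M\log(nk)/n}\right).$$
Also $\E\min_T\erisk(T)\le\opt(\mu)$. By Lemma~\ref{lem:list}, the expected excess risk is therefore
$$O\left(\frac{k^{3/4}\log k}{\sqrt M}+\sqrt{\frac{M\log(nk)}n}\right).$$
This is at most $\eps$ when $M$ is a sufficiently large multiple of $k^{3/2}\log^2k/\eps^2$ and $n$ is a sufficiently large multiple of $M\log(k/\eps)/\eps^2$.
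\end{proof}

\section{Rigidity of approximate factorizations}\label{sec:rigid}

It remains to prove the structural result used in Lemma~\ref{lem:gap}. A matrix satisfying \eqref{eq:design} may have many linear dependencies among its columns, and our tests rely on them. Nevertheless, its columns are essentially the only $k$ nonnegative vectors from which it can be approximately reconstructed. The reason is that an all-ones submatrix lies in a single row or a single column, and only a full column covers $A$ of the $Ak$ ones.

\begin{theorem}\label{thm:rigid}
Let $S$ be a $0/1$ matrix with $k\ge2$ columns that satisfies \eqref{eq:design} for some $A\ge2$. Let $T\ge0$ have $k$ columns, let $Y\ge0$ be a $k\times k$ matrix, and suppose that $\fro{TY-S}^2\le\delta k$, where $\delta>0$ and $\theta:=3A\delta^{1/12}<1$. Then we can permute and positively rescale the columns of $T$ and the rows of $Y$, preserving $TY$, so that at least $(1-\theta)k$ indices $j$ satisfy $Y_{jj}=1$ and $\nrm{\vec t_j-\vec s_j}\le\theta$.
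\end{theorem}

The proof treats the rank-one terms of $TY$ one at a time, using the following lemma.

\begin{lemma}\label{lem:rankone}
Let $S$ be as above, and let $F\ge0$ be a matrix of the same shape and of rank at most one. Put $\epsilon=\fro{(F-S)_+}$ and $\chi=\epsilon+\sqrt\epsilon$. Then at least one of the following holds:
\begin{enumerate}
\item $\ip SF\le A-1+3A^2\chi$.
\item For some $j$, we have $\ip SF\le\ip{\vec s_j}{\vec f_j}+2A^2\chi\le A+3A^2\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=\vec a\vec b^\top$ with $\vec a,\vec b\ge0$, and order the rows and columns so that both vectors are nonincreasing. The top left $2\times2$ submatrix of $S$ contains a zero, so $F_{22}\le\epsilon$. Also $F_{11}\le1+\epsilon$. Hence $F_{12}F_{21}=F_{11}F_{22}\le\chi^2$. It follows that zeroing either the first row or the first column of $F$ leaves a matrix $F'$ whose entries are all at most $\chi$.

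As $F'$ has rank at most one and $\nrm S\le A$, we have $\ip S{F'}\le A\fro{F'}$. Splitting the entries according to whether $S$ vanishes gives
$$\fro{F'}^2\le\epsilon^2+\chi\ip S{F'}\le\chi^2+A\chi\fro{F'} .$$
So $\fro{F'}\le(A+1)\chi$ and $\ip S{F'}\le2A^2\chi$. The removed row contributes at most $(A-1)(1+\epsilon)$ to $\ip SF$, which gives the first alternative. The removed column contributes $\ip{\vec s_1}{\vec f_1}\le A(1+\epsilon)$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $F_i$ be the product of the $i$th column of $T$ and the $i$th row of $Y$, and define $\epsilon_i$ and $\chi_i$ as in Lemma~\ref{lem:rankone}. By nonnegativity, $\sum_i(F_i-S)_+\le(TY-S)_+$, and so $\sum_i\epsilon_i^2\le\delta k$. Put $\zeta=\delta^{1/4}k$. Jensen's inequality gives $\sum_i\epsilon_i\le\zeta$ and $\sum_i\chi_i\le2\zeta$. By Cauchy--Schwarz, the absolute entries of $TY-S$ on the support of $S$ sum to at most $A\zeta$. In particular,
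\begin{equation}\label{eq:mass}
\sum_i\ip S{F_i}\ge Ak-A\zeta .
\end{equation}

Assign each term $F_i$ that satisfies the second alternative of the lemma to one index $j$ that witnesses this. Let $G_0$ be the set of indices that receive a term. For each $j$, the $j$th columns of the terms assigned to $j$ add up to at most the $j$th column of $TY$. So the products $\ip{\vec s_j}{\vec f_j}$, summed over all assigned terms, total at most $A|G_0|+A\zeta$. At most $k-|G_0|$ terms are unassigned, and they satisfy the first alternative. Together with \eqref{eq:mass}, this gives
$$Ak-A\zeta\le A|G_0|+A\zeta+(A-1)(k-|G_0|)+6A^2\zeta,$$
and hence $k-|G_0|\le8A^2\zeta$.

For each $j\in G_0$ select one term assigned to it, and renumber so that this term is $F_j$. Its $j$th column is $\vec v_j=Y_{jj}\vec t_j$. Each of the $k-|G_0|$ unselected terms has $\ip S{F_i}\le A+3A^2\chi_i$. So \eqref{eq:mass} gives
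$$\sum_{j\in G_0}\ip{\vec s_j}{\vec v_j}\ge A|G_0|-7A^2\zeta .$$
The entries of $(\vec s_j-\vec v_j)_+$ are at most one, and their sum is at most $A-\ip{\vec s_j}{\vec v_j}+A\epsilon_j$. Also $\nrm{(\vec v_j-\vec s_j)_+}\le\epsilon_j$. Therefore
$$\sum_{j\in G_0}\nrm{\vec v_j-\vec s_j}^2\le7A^2\zeta+A\zeta+\zeta\le9A^2\zeta .$$
The number of indices that lie outside $G_0$ or have $\nrm{\vec v_j-\vec s_j}>\theta$ is thus at most $17A^2\zeta/\theta^2\le\theta k$. For each remaining index $\vec v_j\ne0$, so we can rescale to make $Y_{jj}=1$ and $\vec t_j=\vec v_j$.
\end{proof}

\section{Conclusions and future directions}

Among dimension-free bounds that are polynomial in $1/\eps$, the exponent of the rank is $3/2$ for learning a nonnegative factorization, and $2$ for ERM. The joint dependence on $k$ and $\eps$ remains open. We do not know whether $\tilde O(k^{3/2}/\eps^2)$ examples suffice, nor whether our lower bounds hold for a fixed $\eps$. In our construction the accuracy is tied to the number of bits read by the decoder, so the second question appears to be connected to the length of locally decodable codes with a constant number of queries.

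\end{document}
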